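# A Short Proof of the Iteration Complexity of Stochastic Adaptive Cubic Regularization with Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a smooth nonconvex function from inexact gradients and Hessians. The SANC method of Park, Jung and Pardalos is an adaptive cubic regularization method that takes a gradient step, or a randomly signed negative curvature step, whenever the Newton step is rejected. Their main theorem bounds its iteration count by $\mathcal O(\epsilon^{-3/2})$ for first-order optimality and by $\mathcal O(\epsilon^{-3})$ for second-order optimality, with high probability.

In this paper, both bounds are derived from one potential function, which is linear in the objective value and the cubic coefficient. The only outside facts used are Taylor's inequalities, Markov's inequality and $\cosh u\le e^{u^2/2}$. The proof also supplies the dependence on the failure probability, which the original explicit count omits and which cannot be avoided.

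## 1. Introduction

Adaptive cubic regularization (ARC) minimizes a cubic model and accepts the resulting step if the objective decreases enough. Otherwise it stays in place and increases the cubic coefficient. SANC (Park et al., 2019) moves at these unsuccessful iterations too. The extra move can increase the objective, so the usual monotone analysis does not apply directly.

The proof of Theorem 7 of Park et al. (2019) rests on five lemmas, two of them imported. It solves a quadratic inequality for the step length and simplifies the root with an auxiliary lemma. It then counts iterations with a large gradient and iterations with negative curvature, splits each count by success, and merges the counts. The passage from expected decrease to high probability is asserted without proof.

Our contributions are as follows.

- We absorb all errors into a multiple of the squared step length. One inequality then bounds both the cubic coefficient and the next gradient, and no quadratic has to be solved.
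- We replace the counting by a potential that has the same guaranteed drift at every iteration. One argument gives both rates, including the high-probability statement.
- We make two assumptions of the original theorem precise and correct its explicit count, which is false as printed. Three examples, which are not part of the proof, show why this is needed.

## 2. Related Works

**Cubic regularized Newton methods.** The basic estimates for a cubic step are due to Nesterov and Polyak (2006) and Cartis et al. (2011). Kohler and Lucchi (2017) adapted them to subsampling. Scheinberg and Xie (2023) proved high-probability bounds under more general oracles, and they also absorb errors into the squared length of a sufficiently long step. Lemma 1 belongs to this line of work. These methods do not move after a rejection, and we know of no proof for SANC other than the original.

**Negative curvature approaches.** The step that SANC takes after a rejection comes from Liu et al. (2018), as does the Taylor computation in Lemma 2. Li and Wright (2023) analyzed randomly signed curvature steps by martingale methods, using the fact that such steps occur only where the gradient is small. We use that observation too. Berahas et al. (2026) give further high-probability results for methods built from gradient and curvature steps.

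**Potential functions.** Combining the objective with the step size parameter, so that rejections count as progress, is an established idea (Blanchet et al., 2019). The closest argument to ours is that of Curtis and Scheinberg (2020, Section 4.3). For deterministic first-order ARC, they combine $f(x_t)$ with $\|\nabla f(x_t)\|^{3/2}/\sigma_t$. Their argument needs the iterate to stay fixed after a rejection, and $\sigma_t$ to fall by at most a fixed factor. SANC has neither property. We instead subtract a multiple of $\sigma_t$, and we give a special weight to points with a small gradient.

## 3. Formulation of the SANC Method

### 3.1. Problem statement

The problem is to minimize $f:\mathbb R^d\to\mathbb R$, typically a finite sum. At an iterate $x_t$, the method receives a gradient estimate $g_t$ and a symmetric Hessian estimate $B_t$. Function values are exact. Norms are Euclidean or spectral.

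### 3.2. Algorithm

The parameters are $\gamma>1$, $0<\eta_1<\eta_2<1$ and $\sigma_0\ge\sigma_{\min}>0$, where Park et al. take $\sigma_{\min}$ to be the machine precision. The constants $L_1,L_2,\epsilon,\epsilon_g$ are introduced in Section 4.1. Iteration $t$ uses the model
$$m_t(s)=f(x_t)+g_t^Ts+\tfrac12s^TB_ts+\tfrac13\sigma_t\|s\|^3 .$$

Let the columns of $Q_t$ be the orthonormal Lanczos basis. The Newton step $s_t$ minimizes $m_t$ over the range of $Q_t$. Put $\mu_t=-\lambda_{\min}(Q_t^TB_tQ_t)$, and let $v_t$ be the corresponding unit Ritz vector. It lies in the same range and satisfies $v_t^TB_tv_t=-\mu_t$. Define
$$\rho_t=\frac{f(x_t)-f(x_t+s_t)}{f(x_t)-m_t(s_t)},\qquad N_t=\frac{\mu_t^2(4\mu_t-\epsilon)}{6L_2^2},\qquad G_t=\frac{\|g_t\|^2-4\epsilon_g^2}{4L_1}.$$

- **Successful iteration** ($\rho_t\ge\eta_1$). Set $x_{t+1}=x_t+s_t$. If $\rho_t>\eta_2$, set $\sigma_{t+1}=\max\{\min\{\sigma_t,\|g_t\|\},\sigma_{\min}\}$. Otherwise set $\sigma_{t+1}=\sigma_t$.
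- **Unsuccessful iteration** ($\rho_t<\eta_1$). Set $\sigma_{t+1}=\gamma\sigma_t$ and $x_{t+1}=x_t+d_t$, where
$$d_t=\begin{cases}-(2|\mu_t|/L_2)\,z_tv_t&\text{if }N_t>G_t,\\ -g_t/L_1&\text{otherwise.}\end{cases}$$

The sign $z_t\in\{-1,1\}$ is uniform and independent of $\mathcal F_t$, the history up to and including the computation of $s_t$ and $v_t$.

## 4. Theoretical Analysis

### 4.1. Definition and assumptions

**Definition 1** (Approximate Stationarity). For $\epsilon>0$, let
$$T_1=\inf\{t:\|\nabla f(x_t)\|\le\epsilon\},\qquad T_2=\inf\{t:\|\nabla f(x_t)\|\le\epsilon\text{ and }\mu_t\le\epsilon\}.$$

The assumptions are numbered as in Park et al. (2019).

**Assumption 1** (Lower Bound). The function $f$ is twice differentiable and $f\ge f_{low}$. Write $\Delta=f(x_0)-f_{low}$.

**Assumption 2** (Smoothness). The gradient and Hessian of $f$ have Lipschitz constants $L_1$ and $L_2$.

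**Assumption 3** (Accuracy). For all $t$, $\|g_t-\nabla f(x_t)\|\le\epsilon_g$ and $\|B_t-\nabla^2f(x_t)\|\le\epsilon_B$.

**Assumption 4** (Lanczos Termination). For all $t$, $\|\nabla m_t(s_t)\|\le\epsilon_g$.

**Assumption 5** (Step Tolerance). For some $\epsilon_s\in(0,1]$, we have $\|s_t\|\ge\epsilon_s$ for all $t<T_2$.

Remark 2 compares Assumption 5 with its original wording. Set
$$M=\tfrac32L_2+\frac{3(\epsilon_g+\epsilon_B/2)}{\epsilon_s^2},\qquad \sigma_{\max}=\max\{\sigma_0,\gamma M\},$$
$$\beta=\min\{\gamma-1,1\},\qquad \bar\epsilon=\frac{(\beta\eta_1\sigma_{\min}L_2^2)^{2/3}}{7\sigma_{\max}}.$$
This $\sigma_{\max}$ is the one in the original theorem. Constants hidden by $\mathcal O$ depend only on $L_1,L_2,\eta_1,\gamma,\sigma_{\min},\sigma_{\max}$. In particular, $\epsilon_s$ enters them only through $\sigma_{\max}$.

The original Assumption 3 requires "sufficiently small" errors. We quantify this as
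$$3\epsilon_g<\epsilon<1,\qquad \epsilon_B\le\max\{\epsilon/12,\ \bar\epsilon\}.\tag{1}$$
Assumptions 1–5 and (1) are in force in both lemmas.

### 4.2. Worst-case iteration complexity

**Lemma 1** (Newton Step). For $t\le T_2$ we have $\sigma_{\min}\le\sigma_t\le\sigma_{\max}$. For $t<T_2$,
$$f(x_t)-m_t(s_t)\ge\tfrac16\max\{\sigma_t\|s_t\|^3,\ \mu_t^3/\sigma_t^2\},\tag{2}$$
$$\max\{\|\nabla f(x_t+s_t)\|,\ 12\epsilon_B\}\le8\sigma_{\max}\|s_t\|^2.\tag{3}$$

**Lemma 2** (Unsuccessful Iteration). If $t<T_2$ is unsuccessful, there are $\mathcal F_t$-measurable $p_t,a_t$ such that
$$f(x_{t+1})\le f(x_t)-p_t+a_tz_t,\qquad p_t\ge-\frac{8\epsilon_B^3}{3L_2^2},\qquad a_t^2=\mathcal O(\max\{p_t,\epsilon_B^3\}).$$
If $12\epsilon_B\le\epsilon$, then also $p_t\ge\max\{N_t,G_t\}>0$.

**Theorem 3** (Iteration Complexity for First- and Second-Order Optimality). Suppose that Assumptions 1–5 and (1) hold, and let $0<\delta<1$. Each of the bounds
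$$T_1=\mathcal O\big((1+\Delta+\log\tfrac1\delta)\,\epsilon^{-3/2}\big),\qquad T_2=\mathcal O\big((1+\Delta+\log\tfrac1\delta)\,\epsilon^{-3}\big)$$
holds with probability at least $1-\delta$.

**Remark 1** (Error tolerances). Park et al. state their theorem twice, with $12\epsilon_B<\epsilon$ in their appendix and with $144\epsilon_B^2<\epsilon$ in their main text. Condition (1) covers the first version for every $\epsilon<1$. It covers the second whenever $\epsilon_B\le\bar\epsilon$, hence for all $\epsilon\le144\bar\epsilon^2$. Without a smallness requirement, the second version is false (Example 3). Their further condition $\epsilon>2\epsilon_B^2/(L_2+2\sigma_{\max})$ is not needed.

**Remark 2** (Step tolerance). The original Assumption 5 is worded as a rule to stop when $d_t=0$ and $\|s_t\|\le\epsilon_s$. The proof of their Lemma 3 uses it as the bound $\|s_t\|\ge\epsilon_s$ at every iteration, and we have stated it in that form. If it is read only as a stopping rule, the theorem is false (Example 2).

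**Remark 3** (Explicit count). The original theorem gives the count $l_1+l_2+1$, where $l_1\ge\Delta/(\kappa_{s1}\epsilon^{3/2})$, $l_2\ge\Delta/(\kappa_{s2}\epsilon^3)$ and
$$\kappa_{s1}=\frac{\eta_1\sigma_{\min}}{6(6L_2+12\sigma_{\max})^{3/2}},\qquad \kappa_{s2}=\frac{\eta_1\sigma_{\min}}{6\sigma_{\max}^3}.$$
We have restored the cube in $\kappa_{s2}$, which is dropped in the last line of its derivation. No count independent of $\delta$ can be valid (Example 1). Inequality (7) below gives the corrected form
$$T_2\le\frac8\beta\Big(l_1+l_2+\frac{\sigma_{\max}}{\sigma_{\min}}\Big)+\mathcal O\big(\epsilon^{-3}\log\tfrac1\delta\big),$$
because the drift there satisfies $\kappa\ge\frac\beta4\min\{\kappa_{s1}\epsilon^{3/2},\kappa_{s2}\epsilon^3\}$.

**Remark 4** (Subsampling). Let $n$ be the bound (7), rounded up. Suppose that Assumption 3 fails at each iteration with probability at most $\delta/n$. The proof applies unchanged to the process stopped at the first such failure. A union bound then gives the conclusion with probability at least $1-2\delta$.

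Appendices A.1 and A.2 contain the whole proof.

## 5. Conclusion

Both complexity bounds for SANC follow from one observation. Up to noise from the random sign, each iteration either decreases the objective in proportion to a weight, or multiplies that weight by at least $\min\{\gamma,2\}$. The weight is the cubic coefficient, except at points with a small gradient. Subtracting a multiple of it from the objective turns both outcomes into progress.

## A. Appendix

### A.1. Bounds for one iteration

We drop the index $t$ in this subsection.

**Proof of Lemma 1.** Let $r=\|s\|$. Since $m(s)\le m(-s)$, we have $g^Ts\le0$. Differentiating $m(\alpha s)$ at $\alpha=1$ gives $g^Ts+s^TBs+\sigma r^3=0$. Hence
$$f(x)-m(s)=-\tfrac12g^Ts+\tfrac16\sigma r^3\ge\tfrac16\sigma r^3.$$
If $\mu>0$, one of the points $\pm(\mu/\sigma)v$ has model value at most $f(x)-\mu^3/(6\sigma^2)$. This proves (2).

Since $r\ge\epsilon_s$ and $\epsilon_s\le1$,
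$$\epsilon_g+\tfrac12\epsilon_Br+\tfrac12L_2r^2\le\tfrac13Mr^2.\tag{4}$$
Taylor's inequalities, the bound $\|g+Bs+\sigma rs\|\le\epsilon_g$ of Assumption 4, and (4) give
$$f(x+s)-m(s)\le\epsilon_gr+\tfrac12\epsilon_Br^2+\tfrac16L_2r^3-\tfrac13\sigma r^3\le\tfrac13(M-\sigma)r^3,$$
$$\|\nabla f(x+s)\|\le2\epsilon_g+\epsilon_Br+\tfrac12L_2r^2+\sigma r^2\le(M+\sigma)r^2.$$
By the first line, $\sigma\ge M$ forces $\rho\ge1$. So $\sigma$ increases only when it is below $M$, and it stays in $[\sigma_{\min},\sigma_{\max}]$. The second line and $12\epsilon_B\le8M\epsilon_s^2$ now give (3). ∎

**Proof of Lemma 2.** Before $T_2$, either $\|g\|>\epsilon-\epsilon_g>2\epsilon_g$ or $\mu>\epsilon$. Thus $\max\{N,G\}>0$.

If $N\le G$, take $p=G$ and $a=0$. This works because
$$f(x+d)-f(x)\le\frac{\epsilon_g\|g\|-\frac12\|g\|^2}{L_1}\le-G.$$

If $N>G$, then $N>0$, so $\mu>\epsilon/4$ and $\|d\|=2\mu/L_2$. Taylor's inequality gives
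$$f(x+d)-f(x)\le\nabla f(x)^Td+\tfrac12(\epsilon_B-\mu)\|d\|^2+\tfrac16L_2\|d\|^3=az-p,$$
where
$$a=-\frac{2\mu}{L_2}\nabla f(x)^Tv,\qquad p=\frac{\mu^2(4\mu-12\epsilon_B)}{6L_2^2}.$$
Clearly $p\ge N$ if $12\epsilon_B\le\epsilon$. The minimum of $p$ over $\mu>0$ is $-8\epsilon_B^3/(3L_2^2)$, attained at $\mu=2\epsilon_B$.

To bound $a$, note that $\epsilon_g<4\mu/3$ and $\mu\le L_1+\epsilon_B=\mathcal O(1)$. Then $G<N$ gives $\|g\|=\mathcal O(\mu)$, so $a^2=\mathcal O(\mu^4)=\mathcal O(\mu^3)$. Finally, either $\mu\le6\epsilon_B$ or $\mu^3\le3L_2^2p$. ∎

### A.2. Worst-case iteration complexity

**Proof of Theorem 3.** Fix $T\in\{T_1,T_2\}$. Call an index $t$ *flat* if $\max\{\|\nabla f(x_t)\|,12\epsilon_B\}\le\epsilon$, and put
$$w_t=\begin{cases}2\sigma_{\max}&\text{if $t$ is flat,}\\ \sigma_t&\text{otherwise,}\end{cases}\qquad c_1=\frac{\eta_1}6\Big(\frac{\max\{\epsilon,12\epsilon_B\}}{8\sigma_{\max}}\Big)^{3/2},\qquad c_2=\frac{\eta_1\epsilon^3}{12\sigma_{\max}^3}.$$
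A flat index can precede $T$ only if we are bounding $T_2$ and $12\epsilon_B\le\epsilon$. In that case let $c=\min\{c_1,c_2\}$, and otherwise let $c=c_1$. Put $\kappa=\beta c\sigma_{\min}/2$.

For successful $t$, set $p_t=f(x_t)-f(x_{t+1})>0$ and $a_t=0$. By Lemma 2, the potential $\Phi_t=f(x_t)-cw_t$ satisfies, for all $t<T$,
$$\Phi_{t+1}\le\Phi_t-D_t+a_tz_t,\qquad D_t:=p_t+c(w_{t+1}-w_t).\tag{5}$$

**(a) Every $t<T$ has $D_t\ge\kappa$.** First, $p_t\ge-\kappa$. Indeed, $p_t$ can be negative only if $12\epsilon_B>\epsilon$. Then $c=c_1$ and $\epsilon_B\le\bar\epsilon$, so
$$\kappa\ge\frac{(21/2)^{3/2}}{12}\,\frac{\epsilon_B^3}{L_2^2}\ge\frac{8\epsilon_B^3}{3L_2^2}\ge-p_t.$$
There are now three cases.

1. *The index $t$ is flat.* Then $\mu_t>\epsilon$. If $t$ is successful, (2) gives $p_t\ge\eta_1\epsilon^3/(6\sigma_{\max}^2)$. If not, Lemma 2 gives $p_t\ge N_t\ge\epsilon^3/(2L_2^2)$, which is larger because $\sigma_{\max}\ge L_2$. Thus $p_t\ge2c_2\sigma_{\max}\ge cw_t$.
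2. *Neither $t$ nor $t+1$ is flat, and $t$ is successful.* By (3), $8\sigma_{\max}\|s_t\|^2\ge\max\{\epsilon,12\epsilon_B\}$. By (2), $p_t\ge c_1\sigma_t\ge cw_t$.
3. *Otherwise,* $w_t=\sigma_t$ and $w_{t+1}$ is $\gamma\sigma_t$ or $2\sigma_{\max}$. Thus $w_{t+1}-w_t\ge\beta\sigma_{\min}$.

In the first two cases, $D_t\ge cw_{t+1}\ge\kappa$. In the third, $D_t\ge-\kappa+2\kappa=\kappa$.

**(b) The drift dominates the noise.** We have $\epsilon_B^3=\mathcal O(c)$, because $\epsilon_B=\mathcal O(1)$ and $c_2$ is used only when $\epsilon_B\le\epsilon$. Also $p_t\le D_t+2c\sigma_{\max}$, and $c=\mathcal O(D_t)$ by (a). Lemma 2 therefore provides a deterministic constant $V>0$, with $V=\mathcal O(1)$, such that
$$a_t^2\le VD_t\qquad(t<T).\tag{6}$$

**(c) Summation.** Set $a_t=0$ for $t\ge T$, so that every $a_t$ is $\mathcal F_t$-measurable. Let
$$S_n=\sum_{t<n}\Big(a_tz_t-\frac{a_t^2}{2V}\Big).$$
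As in Azuma (1967), successive conditioning and $\cosh u\le e^{u^2/2}$ give $\mathbb E\,e^{S_n/V}\le1$. On the event $T\ge n$, summing (5) and using (6) and (a) yields
$$S_n\ge\Phi_n-\Phi_0+\tfrac12\sum_{t<n}D_t\ge\tfrac12n\kappa-\Delta-2c\sigma_{\max}.$$
By Markov's inequality, $\Pr[T\ge n]\le\exp\big((\Delta+2c\sigma_{\max}-n\kappa/2)/V\big)$. Hence, with probability at least $1-\delta$,
$$T\le\frac{2\Delta+2V\log(1/\delta)}{\kappa}+\frac{8\sigma_{\max}}{\beta\sigma_{\min}}.\tag{7}$$
Since $1/\kappa=\mathcal O(\epsilon^{-3/2})$ for $T_1$ and $1/\kappa=\mathcal O(\epsilon^{-3})$ for $T_2$, the theorem follows. ∎

### A.3. Examples concerning the statement

These examples only support Remarks 1–3. All are one-dimensional, with $Q_t=1$, $\eta_1=0.2$ and $\eta_2=0.8$. The Newton step then points against $g_t$ and satisfies
$$\sigma_ts_t^2=|g_t|+\mu_t|s_t|.\tag{8}$$
Examples 2 and 3 choose the estimates adversarially within Assumption 3, which is the only accuracy hypothesis of the original theorem. In these two, $\gamma=2$, $L_1=1$, $\epsilon_g=\epsilon/4$, and $\epsilon$ is sufficiently small. They use a fixed smooth, compactly supported function $\phi$ that equals $x^2$ on $[-1,1]$.

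**Example 1** (The count must depend on $\delta$). Take $f=\cos$ with exact derivatives. Let $\epsilon=1/200$, $x_0=1/2$, $y=1/100$ and $\ell=x_0-y$, and choose
$$L_1=2,\qquad L_2=\frac{2\cos x_0}{\ell},\qquad \sigma_0=\sin y,\qquad \gamma\sigma_0=\frac{\sin y+\ell\cos y}{\ell^2}>2.$$
Since $|f'''|\le1$, any $\sigma_t\ge1/2$ gives $\rho_t\ge1$. Hence $\sigma_t\le\gamma/2$, and (8) shows that Assumption 5 holds for some $\epsilon_s$.

At $x_0$ the predicted decrease exceeds $1000$ by (2), so the step is rejected. Since $N_0>0.03>G_0$, the method takes a curvature step of length $\ell$, which reaches $y$ with probability $1/2$. At $y$, (8) gives $s=\ell$, and $\rho\ge1$. The method returns to $x_0$ and resets the coefficient to $\sin y=\sigma_0$. Both points have $|f'|>\epsilon$, so $\Pr[T_1>2k]\ge2^{-k}$ for every $k$.

**Example 2** (A stopping rule that requires $d_t=0$ is not enough). Take $f=-\epsilon\phi$ with exact Hessians, $L_2=\sigma_0=\epsilon_s=1$ and $x_0=1/100$. On $I=[1/200,1/50]$ we have $\mu_t=2\epsilon$ and $-\epsilon/25\le f'<0$. If $x_t\in I$ and $|g_t|\le\epsilon/5$, then $|d_t|=4\epsilon$ and $|s_t|\le\sqrt{\epsilon/\sigma_t}$. In particular, the stopping rule does not apply.

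Supply $g_t=\epsilon/5$ for the first $k=\lfloor1/(800\epsilon)\rfloor$ iterations. Each Newton step points uphill and is rejected. Thus $x_k\in[1/200,3/200]$ and $\sigma_k=2^k$.

Afterwards supply $g_t=3f'(x_t)$ while $x_t\in I$. Then
$$\rho_t=\frac{2x_t+s_t}{4x_t+s_t/3}\in[0.5,0.7],$$
so the coefficient stays at $2^k$. Leaving $I$ takes at least $2^{k/2}/200$ iterations. Hence $T_2$ is at least exponential in $1/\epsilon$.

**Example 3** (The condition $144\epsilon_B^2<\epsilon$ alone is not enough). Let $h=\sqrt\epsilon/25$, $b=50\sqrt\epsilon$ and $f=h\phi/2$, with exact gradients. Take $\epsilon_B=2h$, $L_2=1/2500$, $x_0=b$, and a fixed $\sigma_0=\sigma_{\min}\le1/40000$.

At $\pm b$ supply $B_t=-h$. Then $|s_t|\ge h/\sigma_0\ge32b$, so the step overshoots and is rejected. Since $N_t$ is of order $\epsilon^{3/2}$ and $G_t\le\epsilon^2$, the method takes a curvature step of length $4b$. It reaches a point $y$ with $\ell:=|y|-b\in\{2b,4b\}$.

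At $y$ supply $B_t=h+hb/\ell-2\sigma_0\ell$, which lies in $[h,3h/2]$. By (8), the Newton step returns to $\pm b$. It has $\rho_t\ge1$, and the coefficient resets to $\sigma_0$ because $|g_t|\le10\epsilon\le\sigma_{\min}$.

Thus $|f'(x_t)|\ge2\epsilon$ forever. Yet Assumptions 1–5 hold with $\epsilon_s=2b$. Also $\sigma_{\max}\ge1$ for small $\epsilon$, so $\epsilon>\max\{3\epsilon_g,\,144\epsilon_B^2,\,2\epsilon_B^2/(L_2+2\sigma_{\max})\}$.
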